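\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Contraction on Average and the Central Limit Theorem for Sample Fr\'echet Means of Random Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much contraction a system of independent random Lipschitz maps needs for the sample Fr\'echet mean of its trajectory to be asymptotically normal.
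Fix a Hadamard manifold and a law for the Lipschitz constant $L$.
The central limit theorem holds for all systems with this law and a finite stationary Fr\'echet function if and only if the products $L_1\cdots L_n$ of independent copies tend to zero almost surely.
When $E[\log L]$ exists, the condition is $E[\log L]<0$.
No further moment of $L$ and no lower curvature bound is required.
Within absolute constants, the worst-case inflation of the mean squared error equals the mean time that the products take to fall to $1/2$.
Sufficiency follows from a central limit theorem for Lipschitz observables of iterated random maps on any Polish space, which we prove by an adapted colouring of the time axis.
\end{abstract}

\section{Introduction}
Iterating independent random maps is one of the simplest ways to produce a time series on a space without linear structure, and the Fr\'echet mean is the usual measure of location for such a series.
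For independent manifold-valued observations, its asymptotic normality goes back to \citet{BP05}.

\citet{Abu26} extended that theory to Markov chains satisfying a Wasserstein mixing condition, and applied it to recursions $X_n=G_{\xi_n}(X_{n-1})$ on small geodesic balls and on Hadamard manifolds of bounded curvature.
The application, Theorem~4.4 of that paper, assumes that the invariant law has a finite Fr\'echet function and that the Lipschitz constant $L$ of $G_\xi$ satisfies $E[L]<1$.
For time series in Hadamard spaces, \citet{BS24} proved $\sqrt n$-consistency under geometric moment contraction and an entropy condition.
\citet{RS26} obtained dimension-free risk bounds that cover reversible Wasserstein-contractive chains.

As \citet{Abu26} points out, the weaker condition $E[\log L]<0$, called contraction on average, yields a unique invariant law under a logarithmic displacement condition \citep{Elt90,DF99}, but it does not yield Wasserstein convergence.
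This leaves a question.
\emph{For which laws of $L$ does finiteness of the Fr\'echet function, by itself, force the central limit theorem?}

To our knowledge the answer is not available even on the real line.
\citet{Ben98} treats Lipschitz observables when $E[L^2]<1$.
\citet{WW00}, \citet{WS04} and \citet{HH04} allow weaker contraction and more general observables.
Their hypotheses, however, include a power moment of $L$ or geometric decay of a moment of the distance between coupled trajectories.
Contraction on average provides neither.

We show that the answer is: exactly those laws for which $L_1\cdots L_n\to0$ almost surely.
Sufficiency holds for Lipschitz observables on every Polish space and from every initial law (Theorem~\ref{thm:metric}).
It carries over to Fr\'echet means with no lower curvature bound and no assumption on the Hessian (Theorem~\ref{thm:frechet}).
For every other law of $L$, and on every Hadamard manifold, we construct a system with a unique invariant law and a finite Fr\'echet function whose sample mean is not even $\sqrt n$-consistent (Theorem~\ref{thm:sharp}).
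The same theorem identifies the worst-case mean squared error up to a factor of $80$.
If the invariant law has more than two moments, we show that still less contraction is sufficient.

Two ingredients are borrowed.
We cut the backward iteration at times when it has contracted by a fixed factor, as \citet{AF01} did to obtain rates of convergence to equilibrium.
This reduces the problem to functions of the noise that are determined at a stopping time.
Such functions are finitary codings; see \citet{BKP26} for limit theorems for finitary factors, and \citet{HP11} for an earlier appearance of the moment of order $1/2$ that we meet in the bounded case.
We then split the sum into colour classes, a device familiar from deterministic dependency graphs \citep{Jan04}.
Here the dependence ranges are random and have only a first moment.
The main observation is that a first-fit colouring is adapted to the noise, and that the colour it assigns nevertheless has a second moment.

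Section~\ref{sec:prelim} fixes the setting.
Section~\ref{sec:clt} contains the central limit theorems, Section~\ref{sec:sharp} proves the converse, and Section~\ref{sec:end} records what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Riemannian manifolds and Fr\'echet functions}
Let $M$ be a complete connected smooth Riemannian manifold of dimension $m\geq1$.
The Fr\'echet function of a probability measure $\lambda$ is $\F(y)=\int d^2(y,x)\,\lambda(dx)$, and its minimisers are the Fr\'echet means.
A sample Fr\'echet mean $\mu_n$ is a measurable minimiser of $\F_n(y)=n^{-1}\sum_{k=1}^nd^2(y,X_k)$.
We consider a law $\lambda$ on a set $S\subset M$ in one of two settings, which contain those of \citet{Abu26}.
\begin{itemize}
\item[(H)] $M$ is a Hadamard manifold, $S=M$, and $\F$ is finite. The Fr\'echet mean $\mu$ then exists and is unique \citep{Stu03}.
\item[(B)] The sectional curvature is at most $K_U$, the law $\lambda$ has a unique Fr\'echet mean $\mu$, and $S=\overline B_\mu(r)$ with $r<\frac12\min\{\operatorname{inj}(M),\pi/\sqrt{K_U}\}$. Here $\pi/\sqrt{K_U}=\infty$ if $K_U\leq0$.
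\end{itemize}

We use the following standard facts; see \citet{Jos08}.
In both settings there is $\delta>0$ such that $d^2$ is smooth near $\overline B_\mu(\delta)\times S$, and the gradient of $d^2(\cdot,x)$ at $\mu$ is $-2\log_\mu x$.
Differentiating $\F$ at its minimiser gives $\int\log_\mu\,d\lambda=0$.
In (H), $\log_\mu$ is $1$-Lipschitz, $d^2$ is smooth on $M\times M$, and $\Hess d^2(\cdot,x)\geq2\operatorname{Id}$ everywhere.
In (B), $\log_\mu$ is Lipschitz on $S$, being smooth near this compact set, and Hessian comparison shows that $\Hess_\mu d^2(\cdot,x)$ is positive definite for $x\in S$.

Convergence in the Wasserstein distance $\mathcal W_1$ is equivalent to weak convergence together with convergence of first moments.
It implies convergence of the integrals of continuous functions of at most linear growth \citep[Definition~6.8 and Theorem~6.9]{Vil09}.

\subsection{Random dynamical systems and halving times}
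Let $(S,d)$ be a Polish metric space, and let $(\xi_n)_{n\geq1}$ be i.i.d.\ with values in a standard Borel space $\Xi$.
Let $(\xi,x)\mapsto G_\xi(x)$ be a measurable map from $\Xi\times S$ to $S$ with $L(\xi)=\Lip(G_\xi)<\infty$.
The associated random dynamical system (RDS) is the Markov chain
\[
X_n=G_{\xi_n}(X_{n-1}),\qquad n\geq1,
\]
with $X_0$ independent of $(\xi_n)_{n\geq1}$.
We write $\G_k=\sigma(\xi_1,\dots,\xi_k)$, with $\G_0$ trivial, and $\theta$ for the left shift of the noise sequence.
The backward compositions are $\Gamma_k=G_{\xi_1}\circ\dots\circ G_{\xi_k}$, with $\Gamma_0$ the identity.

\begin{definition}
The \emph{halving time} of the RDS is the stopping time
\[
\tau=\inf\{k\geq1:\Lip(\Gamma_k)\leq1/2\}.
\]
For a probability measure $\nu$ on $[0,\infty)$ and independent $L_1,L_2,\ldots\sim\nu$, put
\[
\tau_\nu=\inf\{k\geq1:L_1\cdots L_k\leq1/2\}.
\]
\end{definition}

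If $L(\xi)\sim\nu$ and $L_k=L(\xi_k)$, then $\tau\leq\tau_\nu$.
Classical fluctuation theory gives
\begin{equation}\label{eq:ladder}
E[\tau_\nu]<\infty\quad\Longleftrightarrow\quad L_1\cdots L_n\to0\ \text{ a.s.}
\end{equation}
Indeed, both sides hold if $\nu(\{0\})>0$.
Otherwise, the walk $\sum_k\log L_k$ drifts to $-\infty$ exactly when its first strict descending ladder epoch has finite mean \citep[Section~XII.2]{Fel71}.
The time $\tau_\nu$ is at least this epoch.
When the epoch is almost surely finite, $\tau_\nu$ is a sum of ladder increments whose number has finite mean, and Wald's identity applies.

If $E[\log L]$ exists in $[-\infty,\infty]$, the conditions in \eqref{eq:ladder} are equivalent to $E[\log L]<0$.
Applying this to blocks of $k$ maps, we see that $E[\tau]<\infty$ as soon as $E[\log\Lip(\Gamma_k)]<0$ for some $k$.

\section{Central Limit Theorems}\label{sec:clt}
We first treat Lipschitz observables, for which no geometry is needed, and then pass to Fr\'echet means.
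For $2\leq p\leq\infty$, set
\[
\kappa=\kappa(p)=\frac{p}{2(p-1)},\qquad\text{so that}\quad\kappa(2)=1,\quad\kappa(\infty)=\frac12 .
\]
Thus $2\kappa$ is the exponent conjugate to $p$.
The question of the introduction concerns $p=2$.

\subsection{Central limit theorem in a metric space}

\begin{theorem}\label{thm:metric}
Let $\lambda$ be an invariant law of an RDS on a Polish space $S$, let $o\in S$, and let $2\leq p\leq\infty$.
Assume that
\begin{equation}\label{eq:hyp}
D_p:=\norm{d(\cdot,o)}_{L^p(\lambda)}<\infty\qquad\text{and}\qquad E[\tau^\kappa]<\infty.
\end{equation}
Then $\lambda$ is the only invariant law, and the stationary chain is ergodic.
Let $f:S\to\R^m$ be $1$-Lipschitz with $\int f\,d\lambda=0$, and let $X_0\sim\lambda$.
For all $n\geq1$,
\begin{equation}\label{eq:var}
E\Big|\sum_{k=1}^nf(X_k)\Big|^2\leq C_p\,\big(E[\tau^\kappa]\big)^{1/\kappa}D_p^2\,n,
\end{equation}
where $C_p$ depends only on $p$, and $C_2=40$.
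The covariance matrix of $n^{-1/2}\sum_{k=1}^nf(X_k)$ converges to a limit $\Sigma$, and
\begin{equation}\label{eq:clt}
\frac1{\sqrt n}\sum_{k=1}^nf(X_k)\longrightarrow N_m(0,\Sigma)
\end{equation}
in distribution.
If $E[\tau]<\infty$, then \eqref{eq:clt} holds for every initial law.
\end{theorem}

The proof rests on two lemmas about functions of the noise.
For a square integrable $\R^m$-valued function $h$ of $(\xi_k)_{k\geq1}$, define
\[
\norm h_*=\sup_{n\geq1}\frac1{\sqrt n}\Big\|\sum_{k=0}^{n-1}\big(h\circ\theta^k-E[h]\big)\Big\|_2\in[0,\infty].
\]
If $h=\sum_ig_i$ in $L^2$, the triangle inequality for each fixed $n$ gives $\norm h_*\leq\sum_i\norm{g_i}_*$.

\begin{lemma}\label{lem:colour}
Let $\rho\geq1$ be a $(\G_k)$-stopping time with finite mean, and let $h\in L^2$ be $\G_\rho$-measurable.
Then
\[
\norm h_*^2\leq5\,E[\rho]\,E\abs h^2 .
\]
\end{lemma}

\begin{proof}
We may assume that $E[h]=0$.
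Write $a=E[\rho]$, $h_k=h\circ\theta^k$ and $\rho_k=\rho\circ\theta^k$.
The pair $(h_k,\rho_k)$ is independent of $\G_k$.
For $j<k$, the event $\{j+\rho_j\leq k\}$ and the variable $h_j\one\{j+\rho_j\leq k\}$ are $\G_k$-measurable.

Colour the times $k=0,1,\dots$ successively by
\[
c_k=\min\Big(\{1,2,\dots\}\setminus\{c_j:0\leq j<k,\ j+\rho_j>k\}\Big).
\]
By induction, $c_k$ is $\G_k$-measurable.
If $j<k$ and $c_j=c_k$, then $j+\rho_j\leq k$.
Hence $h_j\one\{c_j=c_k=s\}$ is $\G_k$-measurable, and so orthogonal to $h_k$.
For $V_s=\sum_{k<n}h_k\one\{c_k=s\}$, it follows that
\begin{equation}\label{eq:class}
E\abs{V_s}^2=E\abs h^2\sum_{k<n}P(c_k=s).
\end{equation}

Next we bound the colours.
Since $\rho_k\geq1$,
\[
c_k\leq N_k:=\sum_{j=0}^k\one\{\rho_j>k-j\},\qquad E[N_k]\leq\sum_{i\geq0}P(\rho>i)=a.
\]
For $i\leq j\leq k$, the event $\{\rho_i>k-i\}$ is contained in $\{\rho_i>j-i\}$.
The latter belongs to $\G_j$ and is therefore independent of $\rho_j$.
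Consequently,
\[
E[N_k^2]\leq2\sum_{0\leq i\leq j\leq k}P(\rho>j-i)\,P(\rho>k-j)\leq2a^2,
\]
and $E[(a+c_k)^2]\leq5a^2$.

Finally, $\sum_{s\geq1}(a+s)^{-2}\leq1/a$.
The Cauchy--Schwarz inequality and \eqref{eq:class} give
\[
E\Big|\sum_{k<n}h_k\Big|^2\leq\frac1a\sum_{s\geq1}(a+s)^2E\abs{V_s}^2
=\frac{E\abs h^2}{a}\sum_{k<n}E[(a+c_k)^2]\leq5an\,E\abs h^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:Lp}
Let $2\leq p\leq\infty$, let $\rho\geq1$ be a stopping time with $E[\rho^\kappa]<\infty$, and let $h\in L^p$ be $\G_\rho$-measurable.
Then, for a constant $a_p$ depending only on $p$,
\[
\norm h_*\leq a_p\big(E[\rho^\kappa]\big)^{1/(2\kappa)}\norm h_p,
\qquad
\lim_{N\to\infty}\norm{h\one\{\rho\geq2^N\}}_*=0 .
\]
\end{lemma}

\begin{proof}
For $p=2$, both claims follow from Lemma~\ref{lem:colour}.
Let $p>2$, so that $\kappa<1$.
For $j\geq0$, put
\[
h^{(j)}=h\one\{2^j\leq\rho<2^{j+1}\},\qquad u_j=E[\min\{2^{-j}\rho,1\}].
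\]
The variable $h^{(j)}$ is measurable at the stopping time $\rho\wedge2^{j+1}$, whose mean is at most $2^{j+1}u_j$.
It vanishes outside an event of probability at most $u_j$.
By Lemma~\ref{lem:colour} and H\"older's inequality,
\[
\|h^{(j)}\|_*\leq(10\cdot2^ju_j)^{1/2}\,u_j^{1/2-1/p}\,\|h^{(j)}\|_p
=\sqrt{10}\,(2^{j\kappa}u_j)^{1/(2\kappa)}\|h^{(j)}\|_p .
\]
The $h^{(j)}$ have disjoint supports, so the sequence $(\|h^{(j)}\|_p)_j$ has $\ell^p$-norm $\norm h_p$.
H\"older's inequality for series now yields
\[
\norm{h\one\{\rho\geq2^N\}}_*\leq\sqrt{10}\,\Big(\sum_{j\geq N}2^{j\kappa}u_j\Big)^{1/(2\kappa)}\norm h_p .
\]
Summing two geometric series shows that $\sum_{j\geq0}2^{j\kappa}\min\{2^{-j}t,1\}\leq c\,t^\kappa$ for $t\geq1$, with $c$ depending only on $\kappa$.
Thus $\sum_j2^{j\kappa}u_j\leq c\,E[\rho^\kappa]$.
Taking $N=0$ and $N\to\infty$ proves the two claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
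\emph{Step 1: the chain as a function of the noise.}
Extend the stationary sequence $(X_n,\xi_n)$ to all $n\in\mathbb Z$.
The recursion holds at all times, and $X_n$ is independent of $(\xi_k)_{k>n}$.
Put $Z_k=X_{-k}$ and $\zeta_k=\xi_{1-k}$.
In Steps 1--3, the symbols $\G_k$, $\theta$, $\Gamma_k$ and $\tau$ refer to the i.i.d.\ sequence $(\zeta_k)_{k\geq1}$.

We have $Z_0=\Gamma_k(Z_k)$, where $Z_k$ has law $\lambda$ and is independent of $\G_k$.
Decomposing according to the value of an almost surely finite stopping time $\rho$ shows that $Z_\rho$ also has law $\lambda$.
Define $\tau_0=0$ and $\tau_{i+1}=\tau_i+\tau\circ\theta^{\tau_i}$.
These are stopping times whose increments are distributed as $\tau$, and $\Lip(\Gamma_{\tau_i})\leq2^{-i}$.
Hence
\begin{equation}\label{eq:back}
d\big(Z_0,\Gamma_{\tau_i}(o)\big)\leq2^{-i}d(Z_{\tau_i},o),\qquad Z_{\tau_i}\sim\lambda .
\end{equation}
In particular, $\Gamma_{\tau_i}(o)\to Z_0$ in probability.
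This argument uses no moment of $\lambda$, so it applies to any invariant law and proves uniqueness.
It also shows that $Z_0$ is almost surely a function of $(\zeta_k)_{k\geq1}$.
By stationarity, $Z_k=Z_0\circ\theta^k$, and so the chain is ergodic.

\emph{Step 2: the variance bound.}
Let $h=f(Z_0)$.
Then $\sum_{k=1}^nf(X_k)$ has the same law as $\sum_{k<n}h\circ\theta^k$.
Put $h^{[i]}=E[h\mid\G_{\tau_i}]$, so that $h^{[0]}=0$.
Since $f(\Gamma_{\tau_i}(o))$ is $\G_{\tau_i}$-measurable, \eqref{eq:back} gives
\[
\|h-h^{[i]}\|_2\leq2^{-i}D_2,\qquad\|h-h^{[i]}\|_p\leq2^{1-i}D_p .
\]
Therefore $h=\sum_{i\geq1}g_i$ in $L^2$, where $g_i=h^{[i]}-h^{[i-1]}=E[h-h^{[i-1]}\mid\G_{\tau_i}]$ satisfies
\[
\norm{g_i}_2\leq2^{1-i}D_2,\qquad\norm{g_i}_p\leq2^{2-i}D_p .
\]
As $\kappa\leq1$, we have $E[\tau_i^\kappa]\leq iE[\tau^\kappa]$.
Since $1/(2\kappa)\leq1$, Lemma~\ref{lem:Lp} gives
\begin{equation}\label{eq:series}
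\norm h_*\leq\sum_{i\geq1}\norm{g_i}_*\leq a_p\big(E[\tau^\kappa]\big)^{1/(2\kappa)}D_p\sum_{i\geq1}i\,2^{2-i}<\infty .
\end{equation}
This is \eqref{eq:var}.
For $p=2$, Lemma~\ref{lem:colour} and the inequality $\sum_{i\geq1}\sqrt i\,2^{-i}\leq\sqrt2$ give
\[
\norm h_*\leq\sqrt{5E[\tau]}\,D_2\sum_{i\geq1}\sqrt i\,2^{1-i}\leq\sqrt{40E[\tau]}\,D_2 .
\]

\emph{Step 3: asymptotic normality.}
Let $\varepsilon>0$.
By \eqref{eq:series} and the second claim of Lemma~\ref{lem:Lp}, we can choose $I$ and then $N$ such that
\[
h_\varepsilon=\sum_{i\leq I}g_i\one\{\tau_i<2^N\}\qquad\text{satisfies}\qquad\norm{h-h_\varepsilon}_*\leq\varepsilon .
\]
The function $h_\varepsilon$ depends only on $\zeta_1,\dots,\zeta_{2^N}$.
Fix a unit vector $v$.
The sequence $\langle v,h_\varepsilon\circ\theta^k-E[h_\varepsilon]\rangle$ is stationary, finitely dependent and square integrable.
Its normalised partial sums converge in distribution to some $N(0,s_\varepsilon^2)$, and their standard deviations converge to $s_\varepsilon$ \citep[Theorem~6.4.2]{BD91}.

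These sums are within $\varepsilon$ in $L^2$ of the corresponding sums for $h$, uniformly in $n$.
Hence the standard deviations of the latter converge to $s=\lim_{\varepsilon\to0}s_\varepsilon$.
Comparing characteristic functions shows that the sums for $h$ converge in distribution to $N(0,s^2)$.
Polarisation gives the existence of $\Sigma$, and the Cram\'er--Wold theorem gives \eqref{eq:clt}.

\emph{Step 4: other initial laws.}
Assume $E[\tau]<\infty$, and let $\Lambda_n=\Lip(G_{\xi_n}\circ\dots\circ G_{\xi_1})$.
Let $t_n$ be the least $t\geq1$ with $\Lip(G_{\xi_n}\circ\dots\circ G_{\xi_{n-t+1}})\leq1/2$.
Each $t_n$ is distributed as $\tau$.
By the Borel--Cantelli lemma, almost surely $t_n\leq n/4$ for all large $n$.
For these $n$,
\[
n^2\Lambda_n\leq\frac12\cdot\frac{16}9\,(n-t_n)^2\Lambda_{n-t_n}\leq\max_{1\leq k<n}k^2\Lambda_k .
\]
Thus $n^2\Lambda_n$ is almost surely bounded.
Any other trajectory $(X_n')_{n\geq0}$ driven by the same noise therefore satisfies
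\begin{equation}\label{eq:couple}
\sum_{n\geq1}d(X_n,X_n')<\infty\quad\text{a.s.},
\end{equation}
and \eqref{eq:clt} holds for it as well.
\end{proof}

\begin{remark}
On $\R$, take $G_\xi(x)=x/4+V\sin(Wx+\Theta)$ with $\xi=(V,W,\Theta)$.
Suppose only that $E[V^2]<\infty$ and $E[\log(1/4+\abs{VW})]<0$.
An invariant law exists by \citet{Elt90}.
It has a second moment because $\abs{X_n}\leq\abs{X_{n-1}}/4+\abs{V_n}$, so Theorem~\ref{thm:metric} applies.
The frequency $W$ may have tails so heavy that $\log^+L$ has no moment of order greater than one.
\end{remark}

\subsection{Central limit theorem for the sample Fr\'echet mean}

\begin{theorem}\label{thm:frechet}
In setting {\rm(H)} or {\rm(B)}, let $\lambda$ be an invariant law of an RDS on $S$, and let $X_0\sim\lambda$.
Assume \eqref{eq:hyp} for some $p\in[2,\infty]$.
Then
\[
H=\int\Hess_\mu d^2(\cdot,x)\,\lambda(dx)
\]
is finite and positive definite, the covariance operator of $n^{-1/2}\sum_{k=1}^n\log_\mu X_k$ has a limit $\Sigma$, and
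\begin{equation}\label{eq:fclt}
\sqrt n\,\log_\mu\mu_n\longrightarrow N_m\big(0,4H^{-1}\Sigma H^{-1}\big)
\end{equation}
in distribution.
If $E[\tau]<\infty$, then \eqref{eq:fclt} holds for every initial law on $S$.
In setting {\rm(H)}, the stationary chain also satisfies
\begin{equation}\label{eq:risk}
E[d^2(\mu_n,\mu)]\leq\frac{40\,E[\tau]\,\F(\mu)}n,\qquad n\geq1 .
\end{equation}
\end{theorem}

Taking $p=2$ shows that $E[\log L]<0$ suffices in both settings.
Taking $p=\infty$ shows that $E[\sqrt\tau]<\infty$ suffices in (B).
The passage from sums to means is the linearisation of \citet{BP05}, also used by \citet{Abu26}.
We give it in a deterministic form that needs no lower curvature bound.

\begin{lemma}\label{lem:lin}
In setting {\rm(H)} or {\rm(B)}, the operator $H$ is finite and positive definite.
Let $\lambda_n$ be finitely supported laws on $S$ with Fr\'echet means $\mu_n$, and put $z_n=\int\log_\mu\,d\lambda_n$.
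In {\rm(H)},
\begin{equation}\label{eq:convex}
d(\mu_n,\mu)\leq\abs{z_n}.
\end{equation}
In both settings, if $\mathcal W_1(\lambda_n,\lambda)\to0$, then $\mu_n\to\mu$, and there are operators $H_n\to H$ with $H_n\log_\mu\mu_n=2z_n$ for all large $n$.
\end{lemma}

\begin{proof}
We first show that, for some constant $C$,
\begin{equation}\label{eq:hess}
\norm{\Hess_yd^2(\cdot,x)}\leq C\big(1+d(\mu,x)\big),\qquad y\in\overline B_\mu(\delta),\ x\in S .
\end{equation}
Compactness gives this in (B), and in (H) for pairs with $d(y,x)\leq1$.
For the remaining pairs we use Calabi's barrier argument.
Let $z$ be the point of the segment from $y$ to $x$ with $d(y,z)=1$.
Then $d(\cdot,x)\leq d(\cdot,z)+d(z,x)$ with equality at $y$, so $\Hess_yd(\cdot,x)\leq\Hess_yd(\cdot,z)$.
The last operator is at most $C'\operatorname{Id}$, because $(y,z)$ ranges over a compact set disjoint from the diagonal.
Hence $0\leq\Hess_yd^2(\cdot,x)\leq(2+2C'd(y,x))\operatorname{Id}$, which proves \eqref{eq:hess}.
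Thus $H$ is finite, and it is positive definite because its integrand is.

Let $\F_n$ be the Fr\'echet function of $\lambda_n$.
In (H), consider $\F_n$ along the unit-speed geodesic from $\mu$ to $\mu_n$.
Its derivative is at least $-2\abs{z_n}$ at the start and is zero at the end, while its second derivative is at least $2$.
This gives \eqref{eq:convex}.

Now suppose that $\mathcal W_1(\lambda_n,\lambda)\to0$.
Then $z_n\to0$, so $\mu_n\to\mu$ in (H).
In (B), every $\mu_n$ lies in the compact ball $\overline B_\mu(2r)$, on which $\F_n\to\F$ uniformly.
Uniqueness of $\mu$ again gives $\mu_n\to\mu$.

For $v\in T_\mu M$ with $\abs v\leq\delta$, let $A(v;x)$ be the Hessian of $d^2(\cdot,x)$ at $\exp_\mu v$, carried to $T_\mu M$ by parallel transport along $t\mapsto\exp_\mu(tv)$.
For large $n$, put $v_n=\log_\mu\mu_n$.
Integrating the covariant derivative of $\grad\F_n$ from $\mu$ to $\mu_n$ gives
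\[
0=-2z_n+H_nv_n,\qquad H_n=\int_0^1\!\!\int A(tv_n;x)\,\lambda_n(dx)\,dt .
\]
For $0<\varepsilon\leq\delta$, let $\omega_\varepsilon(x)=\max_{\abs v\leq\varepsilon}\norm{A(v;x)-A(0;x)}$.
The functions $\omega_\varepsilon$ and $A(0;\cdot)$ are continuous, and by \eqref{eq:hess} they have at most linear growth.
Hence $\limsup_n\norm{H_n-H}\leq\int\omega_\varepsilon\,d\lambda$.
The right-hand side tends to zero with $\varepsilon$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frechet}]
Theorem~\ref{thm:metric} applies to a multiple of $\log_\mu$.
It shows that the chain is ergodic and that $n^{-1/2}\sum_{k=1}^n\log_\mu X_k\to N_m(0,\Sigma)$.
By the ergodic theorem, the empirical measures converge to $\lambda$ in $\mathcal W_1$ almost surely.
Lemma~\ref{lem:lin} and Slutsky's theorem give \eqref{eq:fclt}.
If $E[\tau]<\infty$, then \eqref{eq:couple} transfers both convergences to any initial law, and the same argument applies.
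Finally, \eqref{eq:risk} follows from \eqref{eq:convex} and \eqref{eq:var} with $p=2$, $f=\log_\mu$ and $o=\mu$.
\end{proof}

\section{Necessity of Contraction on Average}\label{sec:sharp}
Fix a Hadamard manifold $M$ and a probability measure $\nu$ on $[0,\infty)$.
Let $\mathcal R(\nu)$ be the class of RDS on $M$ for which $L(\xi)$ has law $\nu$, the invariant law exists and is unique, and its Fr\'echet function is finite.
Each system is started from its invariant law.

\begin{theorem}\label{thm:sharp}
The following are equivalent.
\begin{enumerate}
\item[(i)] For independent $L_1,L_2,\ldots\sim\nu$, we have $L_1\cdots L_n\to0$ almost surely.
\item[(ii)] For every system in $\mathcal R(\nu)$, the sequence $\sqrt n\log_\mu\mu_n$ converges in distribution to a centred, possibly degenerate, Gaussian law.
\item[(iii)] For every system in $\mathcal R(\nu)$, the sequence $\sqrt n\,d(\mu_n,\mu)$ is tight.
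\end{enumerate}
If {\rm(i)} fails, some system in $\mathcal R(\nu)$ has $\sqrt{n_j}\,d(\mu_{n_j},\mu)\to\infty$ in probability along a deterministic subsequence.
For every $\nu$,
\begin{equation}\label{eq:worst}
\frac12E[\tau_\nu]\ \leq\ \sup\ \sup_{n\geq1}\frac{n\,E[d^2(\mu_n,\mu)]}{\F(\mu)}\ \leq\ 40\,E[\tau_\nu],
\end{equation}
where the first supremum is over the systems in $\mathcal R(\nu)$ with $\F(\mu)>0$.
\end{theorem}

It is enough to construct the examples on $\R$.
Indeed, let $\gamma:\R\to M$ be a unit-speed geodesic, which is an isometric embedding.
Let $\gamma(\pi(y))$ be the point of $\gamma(\R)$ nearest to $y$.
The map $\pi:M\to\R$ is $1$-Lipschitz \citep{Stu03}, and $\pi\circ\gamma$ is the identity.
Hence $\gamma\circ G_\xi\circ\pi$ has the same Lipschitz constant as $G_\xi$, and the invariant laws of the two systems correspond under $\gamma$.
Since $d(y,\gamma(t))\geq\abs{\pi(y)-t}$, the population and sample Fr\'echet means are the images of the ordinary means.

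The construction uses a sequence of spatial scales.
At scale $j$, the chain is occasionally sent to $\pm b_j$, after which it is approximately multiplied by the successive Lipschitz constants and truncated at $\pm b_j$.
If $E[\tau_\nu]$ is large, it returns to size comparable to $b_j$ many times, on average, before its sign is forgotten.

Choose parameters
\[
b_0=0,\qquad b_j>jb_{j-1},\qquad0\leq q_j\leq2^{-j},\qquad0<w_j\leq1\qquad(j\geq1).
\]
The noise is $\xi=(\ell,J,\epsilon)$, where $\ell\sim\nu$ is independent of $(J,\epsilon)$.
The level $J$ equals $j\geq1$ with probability $q_j$, and equals $0$ otherwise.
Given $J=j\geq1$, the mark $\epsilon$ takes each of the values $\pm1$ with probability $w_j/2$, and is $0$ otherwise.
If $J=0$, then $\epsilon=0$.
Define
\begin{gather*}
\phi_\ell(x)=\sgn(x)\max_{i\geq1}\min\big\{b_i,\ \ell(\abs x-b_{i-1})^+\big\},\qquad
\psi_j(x)=\sgn(x)(\abs x-b_j)^+,\\
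G_\xi(x)=\psi_J(\phi_\ell(x))+\epsilon b_J .
\end{gather*}

The map $\phi_\ell$ is $\ell$-Lipschitz, and $\psi_j$ is $1$-Lipschitz.
If $\ell>0$ and $i>J$ is large, then $\phi_\ell(x)=\ell(x-b_{i-1})>b_J$ on an interval immediately to the right of $(1+1/\ell)b_{i-1}$.
Thus $L(\xi)=\ell$ exactly.

Let $j\geq1$ and $\abs x\leq b_j$.
The terms with $i>j$ in $\phi_\ell(x)$ vanish, so
\[
\min\{b_j,\ell(\abs x-b_{j-1})^+\}\leq\abs{\phi_\ell(x)}\leq\min\{b_j,\ell\abs x\}.
\]
Moreover, $\psi_J(y)+\epsilon b_J$ has modulus at most $\max\{\abs y,b_J\}$ and is within $2b_J$ of $y$.
Writing $\chi$ for the projection of $\R$ onto $[-1,1]$, we obtain, for $\abs x\leq b_j$,
\begin{align}
\abs{G_\xi(x)}&\leq b_j&&\text{if }J\leq j,\label{eq:stay}\\
G_\xi(x)&=\epsilon b_j&&\text{if }J=j,\label{eq:reset}\\
\abs{G_\xi(x)-b_j\chi(\ell x/b_j)}&\leq(\ell+2)b_{j-1}&&\text{if }J<j.\label{eq:approx}
\end{align}

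Take two-sided i.i.d.\ noise $(\ell_n,J_n,\epsilon_n)_{n\in\mathbb Z}$.
The \emph{$j$th truncation} of the system is obtained by replacing every level $J_n>j$ by $0$.
If $q_j>0$, it has a stationary trajectory $X^{(j)}$ in $[-b_j,b_j]$: set $X_n^{(j)}=\epsilon_nb_j$ whenever $J_n=j$, and iterate between these times.
This is consistent by \eqref{eq:stay} and \eqref{eq:reset}.
The times with $J_n=j$ are regeneration times, and the law of $X^{(j)}$ involves only parameters of index at most $j$.

Let $A_j$ be the event that the cycle containing time $0$ begins with a non-zero mark, so that $P(A_j)=w_j$.
To describe such a cycle, put
\[
Y_0=1,\qquad Y_k=\min\{1,\ell_kY_{k-1}\},\qquad U(q)=\sum_{k\geq0}(1-q)^kE[Y_k]\quad(0<q<1).
\]
Since $Y_k=\min\{1,\ell_k,\ell_k\ell_{k-1},\dots,\ell_k\cdots\ell_1\}$, we have $P(Y_k>1/2)=P(\tau_\nu>k)$.
Therefore
\begin{equation}\label{eq:U}
U(q)\geq\frac12\sum_{k\geq0}(1-q)^kP(\tau_\nu>k)\ \longrightarrow\ \frac12E[\tau_\nu]\qquad\text{as }q\downarrow0 .
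\end{equation}

\begin{lemma}\label{lem:level}
Suppose that $q_j>0$.
Then $n^{-1/2}\sum_{k=1}^nX_k^{(j)}\to N(0,\sigma_j^2)$ in distribution, and
\begin{align*}
\sigma_j&\geq(1-\Delta_j)\sqrt{q_jw_j}\,b_j\,U(q_j),\\
E\big[|X_0^{(j)}|^2\one_{A_j}\big]&\leq(1+\Delta_j)\,q_jw_jb_j^2\,U(q_j).
\end{align*}
Here $\Delta_j\geq0$ does not depend on $w_j$, and $\Delta_1=0$.
Moreover, $\Delta_j\to0$ as $b_j\to\infty$ with $q_j$ and all parameters of smaller index fixed.
\end{lemma}

\begin{proof}
The length $T$ of a cycle satisfies $P(T>k)=(1-q_j)^k$.
The sum $V$ over a cycle satisfies $\abs V\leq b_jT$.
It is centred, because reversing the signs of all marks reverses the sign of the trajectory.
The central limit theorem for regenerative processes \citep[Section~VI.3]{Asm03} gives the stated convergence with $\sigma_j^2=E[V^2]/E[T]=q_jE[V^2]$.

Let $(x_k)_{k\geq0}$ start at $b_j$ and be driven by the noise of the $j$th truncation, conditioned at each step on $J\neq j$.
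A cycle with initial mark $\pm1$ is distributed as $(\pm x_k)_{0\leq k<T}$, with $T$ independent of $(x_k)$.
Jensen's inequality, and a decomposition according to the age of the cycle at time $0$, give respectively
\begin{align*}
\sigma_j^2&\geq q_jw_j\Big(\sum_{k\geq0}(1-q_j)^kE[x_k]\Big)^2,\\
E\big[|X_0^{(j)}|^2\one_{A_j}\big]&=q_jw_j\sum_{k\geq0}(1-q_j)^kE[x_k^2].
\end{align*}

The law of the conditioned noise involves neither $w_j$ nor $b_j$, and its multipliers $\ell_k$ are still i.i.d.\ with law $\nu$.
Construct $(Y_k)$ from these multipliers, and put
\[
e_k=\abs{x_k/b_j-Y_k},\qquad\Delta_j=\frac1{U(q_j)}\sum_{k\geq0}(1-q_j)^kE[e_k].
\]
The two bounds follow from $x_k\geq b_j(Y_k-e_k)$ and $x_k^2\leq b_j\abs{x_k}\leq b_j^2(Y_k+e_k)$.
By \eqref{eq:approx},
\[
e_0=0,\qquad e_k\leq\ell_ke_{k-1}+(\ell_k+2)\,b_{j-1}/b_j .
\]
Thus $e_k=0$ if $j=1$, and in general $e_k\to0$ pointwise as $b_j\to\infty$.
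Since $e_k\leq2$, dominated convergence gives $\Delta_j\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By \eqref{eq:ladder} and the inequality $\tau\leq\tau_\nu$, Theorem~\ref{thm:frechet} shows that (i) implies (ii), and it gives the upper bound in \eqref{eq:worst}.
Since $d(\mu_n,\mu)=\abs{\log_\mu\mu_n}$, (ii) implies (iii).

Suppose that (i) holds.
Take $b_1=w_1=1$, $q_1=q\in(0,1/2]$, and $q_j=0$ for $j\geq2$.
Then $X^{(1)}$ is a bounded symmetric stationary trajectory of the full system.
Its marginal law is the only invariant law by Theorem~\ref{thm:metric}.
Lemma~\ref{lem:level} gives
\begin{equation}\label{eq:one}
0<\F(\mu)\leq qU(q),\qquad\liminf_{n\to\infty}nE[\mu_n^2]\geq\sigma_1^2\geq qU(q)^2 .
\end{equation}
The supremum in \eqref{eq:worst} is therefore at least $U(q)$, and \eqref{eq:U} gives the lower bound.

Now suppose that (i) fails.
By \eqref{eq:ladder} and \eqref{eq:U}, $U(q)\to\infty$ as $q\downarrow0$.
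We choose the parameters, and integers $1=n_0<n_1<\cdots$, recursively.
At stage $j$, first choose $q_j\in(0,2^{-j}]$ so small that
\[
U(q_j)\geq8^j\qquad\text{and, if }j\geq2,\qquad(n_{j-1}+b_{j-1}^2)\frac{q_j}{q_{j-1}}\leq2^{-j}.
\]
Next choose $b_j>jb_{j-1}$ so large that $\Delta_j\leq1/2$ and
\[
w_j:=\frac{2^{-j}}{q_jb_j^2U(q_j)}\leq\frac{2^{-j}}{n_{j-1}} .
\]
Lemma~\ref{lem:level} then gives $\sigma_j\geq2^{j-1}$ and $E[|X_0^{(j)}|^2\one_{A_j}]\leq2^{1-j}$.
The law $N(0,\sigma_j^2)$ gives mass less than $j/\sigma_j$ to $[-j,j]$, so we can choose $n_j>n_{j-1}$ with
\begin{equation}\label{eq:nj}
P\Big(\Big|\sum_{k=1}^{n_j}X_k^{(j)}\Big|\leq j\sqrt{n_j}\Big)\leq j\,2^{1-j}.
\end{equation}
Later choices do not change the law of $X^{(j)}$.

We next compare consecutive truncations.
For $j\geq2$, let $t$ be the last non-positive time with $J_t\in\{j-1,j\}$, and let $B_j=\{J_t=j\}$.
Then $P(B_j)\leq q_j/q_{j-1}$.
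Outside $A_j$, the current cycle of $X^{(j)}$ starts at $0$, and by \eqref{eq:stay} it remains in $[-b_{j-1},b_{j-1}]$.
Outside $A_j\cup B_j$, it follows from \eqref{eq:reset} that $X_t^{(j)}=X_t^{(j-1)}=\epsilon_tb_{j-1}$.
The two trajectories then use the same maps up to time $0$, so $X_0^{(j)}=X_0^{(j-1)}$.
Consequently,
\begin{align}
P\big(X_0^{(j)}\neq X_0^{(j-1)}\big)&\leq w_j+\frac{q_j}{q_{j-1}}\leq\frac{2^{1-j}}{n_{j-1}},\label{eq:differ}\\
E|X_0^{(j)}|^2-E|X_0^{(j-1)}|^2&\leq2^{1-j}+b_{j-1}^2P(B_j)\leq3\cdot2^{-j}.\label{eq:moment}
\end{align}

By \eqref{eq:differ}, stationarity and the Borel--Cantelli lemma, for each $n$ the sequence $(X_n^{(j)})_j$ is almost surely eventually constant.
Call its limit $X_n$.
The process $(X_n)$ is stationary, $X_n$ is a function of $(\xi_k)_{k\leq n}$, and $X_n=G_{\xi_n}(X_{n-1})$.
Its marginal law is therefore invariant.
This law is symmetric, and it has a finite second moment by \eqref{eq:moment} and Fatou's lemma.
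In particular, $\mu=0$.

By \eqref{eq:stay} and \eqref{eq:reset}, two trajectories started in $[-b_j,b_j]$ have merged by the first time that $J_n\geq j$.
This time is almost surely finite, so the invariant law is unique and the system belongs to $\mathcal R(\nu)$.

Finally, \eqref{eq:differ} shows that $X$ and $X^{(j)}$ differ somewhere on $\{1,\dots,n_j\}$ with probability at most $n_j\sum_{i>j}2^{1-i}/n_{i-1}\leq2^{1-j}$.
Together with \eqref{eq:nj}, this gives
\[
P\big(\sqrt{n_j}\,\abs{\mu_{n_j}}\leq j\big)\leq(j+1)2^{1-j}\longrightarrow0 .
\]
Thus (iii) fails, and all three terms in \eqref{eq:worst} are infinite.
\end{proof}

\begin{remark}\label{rem:exponent}
The one-level system in \eqref{eq:one} also tests the exponent $\kappa$ when $p>2$.
With $o=0$, it has $D_p\leq(qU(q))^{1/p}$.
Suppose that the left-hand side of \eqref{eq:var} is always at most $CD_p^2n$, with $C$ depending only on $p$ and $\nu$.
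Then $qU(q)^2\leq C(qU(q))^{2/p}$, that is, $qU(q)\leq(Cq)^\kappa$.
For $q=1/n$, the inequality in \eqref{eq:U} gives $qU(q)\geq P(\tau_\nu>n)/4$.
Such a uniform bound therefore requires $P(\tau_\nu>n)=O(n^{-\kappa})$, while Theorem~\ref{thm:metric} provides it whenever $E[\tau_\nu^\kappa]<\infty$.
\end{remark}

\section{Conclusions and further directions}\label{sec:end}
On a Hadamard manifold, with only the Fr\'echet function assumed finite, almost sure decay of $L_1\cdots L_n$ is the exact condition on the law of the Lipschitz constant for asymptotic normality of the sample Fr\'echet mean.
The worst-case effective sample size is of order $n/E[\tau_\nu]$, with constants independent of dimension and curvature.
In particular, the condition $E[\log L]<0$ cannot be relaxed to $E[\log L]\leq0$, even when $L$ takes only the values $2$ and $1/2$.

For $p>2$, we have proved that $E[\tau_\nu^\kappa]<\infty$ is sufficient, and Remark~\ref{rem:exponent} shows that it is nearly necessary for a uniform variance bound.
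We have not proved that it is necessary for the central limit theorem itself.
The most natural undecided case is a geodesic ball with $E[\log L]=0$ and $0<E[(\log L)^2]<\infty$.
There $P(\tau_\nu>n)$ is of order $n^{-1/2}$, so $E[\sqrt{\tau_\nu}]$ diverges only logarithmically.
A second question is what replaces Lemma~\ref{lem:colour} when the maps are dependent, since its proof uses independence both for orthogonality and for the bound on the colours.

\end{document}
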